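\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\astar}{{a^{*}}}
\newcommand{\abar}{{\overline a}}
\newcommand{\rownorm}{\operatorname{rownorm}}

\title{The Prior of Causal Optimal-Transport Attention:\\
A Short Proof by Conservation of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Causal optimal-transport (OT) attention penalizes each key for the attention it has already
received, and so creates a positional prior of its own.
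Lian proved that, for constant scores and any balancing strength $\rho<1$, this prior converges
to the density $(\log1/s)^{-\rho}/\Gamma(1-\rho)$ in the relative position $s$.
We give a short proof of the full theorem.
Fatou's lemma bounds the column masses from above by an explicit profile.
That profile has the same total mass as the columns, so the bound must be attained.
A monotonicity lemma then turns convergence of the masses into convergence of the weights.
The lower estimates, discretization errors and endpoint cutoffs of the original proof are not needed.
We also recover the power law near the diagonal and the extensions to finitely many iterations
and to i.i.d.\ scores, the last under a weaker, deterministic hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Softmax attention normalizes the rows of a kernel matrix. OT attention also balances its
columns~\citep{sander}. In a causal model the balancing applied to a query may depend only on
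that query and the earlier ones. Lian~\citep{lian} studies a damped Sinkhorn iteration with this
property. At its fixed point, the weight of query $t$ on key $j$ is
\[
  P_{tj}=\lambda_tK_{tj}M_{tj}^{-\gamma},\qquad \gamma=\frac{\rho}{1-\rho},
\]
where $K$ is the kernel, $\lambda_t$ normalizes the row, and $M_{tj}$ is the attention that key
$j$ has collected up to time $t$.

The main theorem of~\citep{lian} determines the \emph{implicit prior}, the fixed point for
$K\equiv1$. It states that $t\lambda_t$ converges to an explicit constant and that
$tP_{t,\lfloor st\rfloor}\to(\log1/s)^{-\rho}/\Gamma(1-\rho)$, locally uniformly in
$s\in(0,1)$~\citep[Thms.~6 and~7]{lian}. The proof there estimates
$1/\lambda_t=\sum_jM_{tj}^{-\gamma}$ from both sides. Most of the work goes into the upper bound
on this sum, which needs sharp lower bounds on $M_{tj}$ and control of the singular terms near
the diagonal.

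We avoid that half of the problem by using the identity $\sum_jM_{tj}=t$. The easy half places
the rescaled column masses asymptotically below a profile $G$. The masses have integral one, and
so does $G$. They therefore converge to $G$.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{A short proof of the exact prior.} We prove the theorem for every
  $\rho\in[0,1)$, with the same constant and the same uniformity (Theorem~\ref{thm:main}).
  The only preparation is a set of one-line upper bounds (Lemma~\ref{lem:upper}) and a comparison
  of consecutive rows (Lemma~\ref{lem:mono}).
  \item \textbf{The companion results.} The same comparison gives the power law near the diagonal
  (Corollary~\ref{cor:near}). We also treat finitely many iterations (Theorem~\ref{thm:iters})
  and bounded kernels whose rows and columns average to a constant
  (Proposition~\ref{prop:content}). These kernels include the i.i.d.\ case of~\citep{lian}, and
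  the proof needs no martingales.
\end{enumerate}

\paragraph{Scope.}
The limit theorems are Lian's. What is new is their derivation, Lemma~\ref{lem:mono}, and the
weaker hypothesis of Proposition~\ref{prop:content}. The dilution bound~\citep[Thm.~5]{lian}
already has a two-line proof, which we reproduce in Lemma~\ref{lem:upper} and do not improve.
No result of~\citep{lian} is assumed.

\section{Background: the causal OT fixed point}
\label{sec:background}

\paragraph{The operator.}
Fix $\rho\in[0,1)$ and put $\gamma=\rho/(1-\rho)$, so that $(1+\gamma)(1-\rho)=1$ and
$\gamma(1-\rho)=\rho$. Arrays are indexed by $1\le j\le t$. The kernel $K_{tj}>0$ is the
exponential of the temperature-scaled score. \emph{Bounded scores} means
$e^{-B}\le K_{tj}\le e^{B}$, and \emph{constant scores} means $K\equiv1$, the case $B=0$.
The prefix masses of an array $P$ are $M_{tj}=\sum_{i=j}^tP_{ij}$, with $M_{j-1,j}=0$.
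The iteration of~\citep{lian} starts at $v^{(1)}\equiv1$ and continues by
\begin{equation}
  P^{(k)}=\rownorm\bigl(Kv^{(k)}\bigr),\qquad v^{(k+1)}=\bigl(v^{(k)}/M^{(k)}\bigr)^{\rho}.
  \label{eq:iteration}
\end{equation}
Here $\rownorm$ rescales every row to sum one, and all other operations are entrywise.

\paragraph{The fixed point.}
A fixed point of~\eqref{eq:iteration} is a positive solution of
\begin{equation}
  P_{tj}M_{tj}^{\gamma}=\lambda_tK_{tj},\qquad \sum_{j\le t}P_{tj}=1.
  \tag{FP}\label{eq:fp}
\end{equation}
There is exactly one. Indeed, once the earlier rows are known,
$x\mapsto x(M_{t-1,j}+x)^{\gamma}$ is an increasing bijection of $(0,\infty)$. The sum of row $t$
thus increases continuously from $0$ to $\infty$ with $\lambda_t$, and equals one exactly once.

\paragraph{Two identities.}
The first $t$ rows have total mass $t$, and row $t$ has mass one. In terms of the step function
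$m_t(s)=M_{t,\lceil st\rceil}$ on $(0,1)$, these facts read
\begin{equation}
  \int_0^1m_t(s)\,ds=1,\qquad
  \int_0^1K_{t,\lceil st\rceil}\,m_t(s)^{-\gamma}\,ds=\frac1{t\lambda_t}.
  \label{eq:identities}
\end{equation}

\section{The implicit prior from upper bounds}
\label{sec:prior}

We state the two lemmas (Section~\ref{sec:lemmas}), the main theorem (Section~\ref{sec:limit})
and its extensions (Section~\ref{sec:robust}). Appendix~\ref{app:proofs} contains the proofs.

\subsection{Upper bounds and monotonicity}
\label{sec:lemmas}

The first lemma collects the easy estimates of~\citep[Lemmas~3 and~4, Thm.~5]{lian}.
Write $W_{tj}=\sum_{i=j}^t\lambda_iK_{ij}$.

\begin{restatable}[Upper bounds]{lemma}{upperbounds}
\label{lem:upper}
Bounded scores give
\[
  t\lambda_t\le e^{B},\qquad P_{tj}\le(e^{2B}/t)^{1-\rho},\qquad
  M_{tj}^{1+\gamma}\le(1+\gamma)W_{tj}.
\]
\end{restatable}
The middle bound is dilution: any $L$ keys together receive at most $L(e^{2B}/t)^{1-\rho}$ from
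query $t$. The second lemma takes the place of all lower estimates.

\begin{restatable}[Monotonicity]{lemma}{monotonicity}
\label{lem:mono}
For constant scores, $\lambda_t$ is nonincreasing in $t$ and $M_{tj}$ is nonincreasing in $j$.
\end{restatable}

\subsection{The scaling limit}
\label{sec:limit}

Set
\[
  C_\rho=(1+\gamma)^{-\rho}\,\Gamma(1-\rho),\qquad \astar=C_\rho^{-1/(1-\rho)},\qquad
  f(s)=\frac{(\log1/s)^{-\rho}}{\Gamma(1-\rho)} .
\]
For example, $\rho=\frac12$ gives $C_\rho=\sqrt{\pi/2}$ and $\astar=2/\pi$.

\begin{restatable}[The exact prior]{theorem}{exactprior}
\label{thm:main}
Let the scores be constant. Then $t\lambda_t\to\astar$, and for each $\delta\in(0,\frac12)$,
\[
  \sup_{\delta\le s\le1-\delta}\bigl|\,tP_{t,\lfloor st\rfloor}-f(s)\bigr|\to0 .
\]
\end{restatable}

Keys at distance $o(t)$ from the query have seen almost equal normalizers. This gives the
behavior near the diagonal~\citep[Thm.~8]{lian}.

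\begin{restatable}[Keys near the diagonal]{corollary}{neardiagonal}
\label{cor:near}
Define $z_d>0$ for $d\ge0$ by $z_d-z_{d-1}=z_d^{-\gamma}$, starting from $z_{-1}=0$.
For constant scores and any $d=d_t=o(t)$, in particular for fixed $d$,
\[
  P_{t,t-d}\sim(\astar/t)^{1-\rho}(z_d-z_{d-1}).
\]
If also $d\to\infty$, then $P_{t,t-d}\sim t^{\rho-1}d^{-\rho}/\Gamma(1-\rho)$.
\end{restatable}

\subsection{Finite iterations and averaged content}
\label{sec:robust}

The last two results cover the extensions in~\citep[\S3.4]{lian}. Neither is used for
Theorem~\ref{thm:main}.

\begin{restatable}[Finitely many iterations]{theorem}{finiteiterations}
\label{thm:iters}
Let the scores be constant and fix $k\ge2$. Then $tP^{(k)}_{t,\lfloor st\rfloor}\to f(s)$,
locally uniformly on $(0,1)$.
\end{restatable}

\begin{restatable}[Kernels with a common row and column average]{proposition}{averagedcontent}
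\label{prop:content}
Let the scores be bounded, and suppose that for some $\kappa>0$
\begin{equation}
  \max_{j\le t}\Bigl(\Bigl|\sum_{l=j}^t(K_{tl}-\kappa)\Bigr|
  +\Bigl|\sum_{i=j}^t(K_{ij}-\kappa)\Bigr|\Bigr)=o(t).
  \tag{A}\label{eq:average}
\end{equation}
Then $t\lambda_t\to\astar/\kappa$, and
$tP_{t,\lfloor st\rfloor}-K_{t,\lfloor st\rfloor}f(s)/\kappa\to0$ locally uniformly on $(0,1)$.
Bounded i.i.d.\ scores satisfy~\eqref{eq:average} almost surely, with $\kappa=\mathbb EK_{11}$.
\end{restatable}
Condition~\eqref{eq:average} also holds for bounded scores with $K_{tj}=g(t-j)$, whenever $g$ has
Ces\`aro mean $\kappa$.

\section{Related work}
\label{sec:related}

\paragraph{Causal OT attention.}
Sinkformers~\citep{sander} balance attention by Sinkhorn's algorithm, and the damping
in~\eqref{eq:iteration} comes from unbalanced transport~\citep{chizat}.
Lian~\citep{lian}, who credits prefix masses to Foss, gives the only earlier proof of
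Theorem~\ref{thm:main} that we know. Our Step~1 is the upper half of the bootstrap in that proof,
with Fatou's lemma in place of a truncation. The identity $\sum_jM_{tj}=t$ is used there to bound
$t\lambda_t$; we also use it to identify the limit. For Theorem~\ref{thm:iters} we keep Lian's
induction on $k$ and shorten it by dominated convergence.

\paragraph{Growing networks.}
Equation~\eqref{eq:fp} is a deterministic relative of de-preferential attachment, in which a new
vertex chooses an old one with probability proportional to a negative power of its degree.
Those models are analyzed through branching processes~\citep{sen,joshi}.
Closer in method is the work of Dereich and Ortgiese~\citep[\S4]{dereich} on preferential
attachment with fitness. They bootstrap a bound on the normalization, and they identify a
limiting measure from a one-sided bound with the correct total mass. Steps~1 and~2 apply the same
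principle to~\eqref{eq:fp}.

\paragraph{Classical tools.}
Step~2 uses Scheff\'e's argument for densities~\citep{scheffe}, followed by P\'olya's observation
that monotone functions converge locally uniformly when the limit is continuous.
Step~3 is the argument behind the monotone density theorem~\citep[\S1.7]{bgt}.
We write out all three.

\section{Discussion and conclusion}
\label{sec:discussion}

The exact prior follows from an upper bound, conservation of mass and monotonicity.
In addition to the bounds of Lemma~\ref{lem:upper}, the proof in~\citep[Apps.~B.1--B.5]{lian} uses
two lower bounds on the column mass, an inductive lower bound on $t\lambda_t$, estimates of the
increment ratio and of the resulting deficit, bounds for both ends of a row, and a two-sided
bootstrap with two tolerance parameters. Lemma~\ref{lem:mono} and the four steps of
Appendix~\ref{app:main} replace all of these. For i.i.d.\ content, we bound $\lambda_i$ by a
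multiple of $1/i$ before averaging the kernel. This removes the leave-one-out and martingale
arguments of~\citep[App.~B.7]{lian}.

\paragraph{Limitations.}
Like the original proof, ours gives no rate of convergence. Lemma~\ref{lem:mono} is specific to
constant scores, so Proposition~\ref{prop:content} does need two short lower estimates.

\begin{thebibliography}{9}
\small

\bibitem{joshi}
A.~Bandyopadhyay and K.~Joshi.
Generalised de-preferential random graphs.
arXiv:2512.12408, 2025.

\bibitem{sen}
A.~Bandyopadhyay and S.~Sen.
De-preferential attachment random graphs.
arXiv:2508.18144, 2025.

\bibitem{bgt}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{chizat}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard.
Scaling algorithms for unbalanced optimal transport problems.
\emph{Mathematics of Computation}, 87:2563--2609, 2018.

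\bibitem{dereich}
S.~Dereich and M.~Ortgiese.
Robust analysis of preferential attachment models with fitness.
arXiv:1302.3385, 2013.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{lian}
M.~Lian.
Causal optimal-transport attention: Positional priors and length extrapolation.
arXiv:2611.01472, 2026.

\bibitem{sander}
M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e.
Sinkformers: Transformers with doubly stochastic attention.
In \emph{AISTATS}, 2022.

\bibitem{scheffe}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18:434--438, 1947.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prior}}
\label{app:proofs}

\paragraph{Structure.}
Appendices~\ref{app:lemmas} and~\ref{app:main} contain the whole proof of
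Theorem~\ref{thm:main}. The remaining subsections prove the companion results.
Integrals without limits are over $(0,1)$.

\paragraph{Elementary facts.}
\begin{itemize}
  \item[(H)] The harmonic sum $h_{tj}=\sum_{i=j}^t1/i$ lies between $\log(t/j)$ and
  $1/j+\log(t/j)$. So $h_{t,\lceil st\rceil}$ tends to $\log(1/s)$ and never exceeds
  $1+\log(1/s)$. It is also at least $1-s$, since every term is at least $1/t$.
  \item[(I)] Let $G_a(s)=\bigl((1+\gamma)\,a\log(1/s)\bigr)^{1-\rho}$. Euler's integral
  $\int(\log1/s)^{p}\,ds=\Gamma(1+p)$, at $p=-\rho$ and at $p=1-\rho$, gives for $a>0$
  \[
    \int G_a^{-\gamma}=C_\rho\,a^{-\rho},\qquad \int G_a=C_\rho\,a^{1-\rho}.
  \]
  Since $C_\rho\astar^{\,1-\rho}=1$, the profile $G=G_{\astar}$ satisfies $\int G=1$ and
  $\astar G^{-\gamma}=f$.
\end{itemize}

\subsection{The two lemmas}
\label{app:lemmas}

\upperbounds*
\begin{proof}
By~\eqref{eq:identities} and Jensen's inequality,
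$1/(t\lambda_t)\ge e^{-B}(\int m_t)^{-\gamma}=e^{-B}$. Hence
$P_{tj}^{1+\gamma}\le P_{tj}M_{tj}^{\gamma}=\lambda_tK_{tj}\le e^{2B}/t$.
Finally,~\eqref{eq:fp} exhibits $W_{tj}$ as an upper Riemann sum:
\begin{equation}
  W_{tj}=\sum_{i=j}^tM_{ij}^{\gamma}\,(M_{ij}-M_{i-1,j})
  \ge\int_0^{M_{tj}}x^{\gamma}\,dx=\frac{M_{tj}^{1+\gamma}}{1+\gamma}.
  \label{eq:riemann}
\end{equation}
This is the third bound.
\end{proof}

\monotonicity*
\begin{proof}
We show by induction on $t$ that $M_{t,j+1}\le M_{t-1,j}$ for $1\le j\le t$. Both sides vanish at
$j=t$, which settles $t=1$. Assume the claim for $t$. Adding one more entry to each side shows
that, for $j\le t$,
\begin{equation}
  P_{t+1,j+1}\le P_{tj}\quad\Longrightarrow\quad M_{t+1,j+1}\le M_{tj}.
  \label{eq:shift}
\end{equation}
The premise holds for at least one $j$, because
$\sum_{j\le t}P_{t+1,j+1}\le1=\sum_{j\le t}P_{tj}$. For that $j$,
\[
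  \lambda_{t+1}=P_{t+1,j+1}M_{t+1,j+1}^{\gamma}\le P_{tj}M_{tj}^{\gamma}=\lambda_t .
\]
If now some $j\le t$ had $M_{t+1,j+1}>M_{tj}$, then~\eqref{eq:fp} would give
$P_{t+1,j+1}\le P_{tj}$, contradicting~\eqref{eq:shift}. This completes the induction.
Along the way we proved $\lambda_{t+1}\le\lambda_t$, and the claim gives
$M_{t,j+1}\le M_{t-1,j}\le M_{tj}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\exactprior*
\begin{proof}
\emph{Step 1: the upper bound.}
Let $\abar=\limsup t\lambda_t\le1$. Lemma~\ref{lem:upper} gives
$M_{tj}^{1+\gamma}\le(1+\gamma)\,h_{tj}\sup_{i\ge j}i\lambda_i$. By (H), for every $s\in(0,1)$,
\begin{equation}
  \limsup_{t\to\infty}m_t(s)\le G_{\abar}(s),\qquad
  m_t(s)\le\bigl((1+\gamma)(1+\log(1/s))\bigr)^{1-\rho}.
  \label{eq:envelope}
\end{equation}
If $\abar>0$, then~\eqref{eq:identities}, Fatou's lemma and (I) give
\[
  \frac1{\abar}=\liminf_{t\to\infty}\int m_t^{-\gamma}\ge\int G_{\abar}^{-\gamma}
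  =C_\rho\,\abar^{\,-\rho}.
\]
So $\abar\le\astar$, which is also true if $\abar=0$. In particular $\limsup m_t\le G$ pointwise.

\emph{Step 2: conservation of mass.}
The positive part $(m_t-G)_+$ tends to zero pointwise, and~\eqref{eq:envelope} bounds it by an
integrable function. Since $\int m_t=1=\int G$, dominated convergence gives
\begin{equation}
  e_t:=\int|m_t-G|=2\int(m_t-G)_+\longrightarrow0 .
  \label{eq:scheffe}
\end{equation}
Both $G$ and $m_t$ are nonincreasing, the latter by Lemma~\ref{lem:mono}. For
$0<\nu<\min(s,1-s)$, averaging over $[s,s+\nu]$ and over $[s-\nu,s]$ therefore gives
\[
  G(s+\nu)-e_t/\nu\;\le\;m_t(s)\;\le\;G(s-\nu)+e_t/\nu .
\]
As $G$ is continuous, $m_t\to G$ uniformly on compact subsets of $(0,1)$.

\emph{Step 3: the normalizers.}
Fix $r>1$, put $t=\lfloor rj\rfloor$, and let $j\to\infty$. By Step~2,
$M_{tj}=m_t(j/t)\to G(1/r)$. By Lemmas~\ref{lem:upper} and~\ref{lem:mono},
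$M_{tj}^{1+\gamma}\le(1+\gamma)(t-j+1)\lambda_j$. In the limit,
\[
  \astar\log r\le(r-1)\liminf_{j\to\infty}j\lambda_j .
\]
Letting $r\downarrow1$ gives $\liminf j\lambda_j\ge\astar$. With Step~1, $t\lambda_t\to\astar$.

\emph{Step 4: the shape.}
For $j=\lfloor st\rfloor$, Steps~2 and~3 give
\[
  tP_{tj}=t\lambda_t\,m_t(j/t)^{-\gamma}\longrightarrow\astar G(s)^{-\gamma}=f(s).
\]
The convergence is uniform on $[\delta,1-\delta]$, because $|j/t-s|\le1/t$ and $G$ is continuous
and positive on $(0,1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:near}}
\label{app:near}

\neardiagonal*
\begin{proof}
By~\eqref{eq:fp}, $M_{ij}$ is the positive root of $x-\lambda_ix^{-\gamma}=M_{i-1,j}$. This root
increases with $\lambda_i$ and with $M_{i-1,j}$. If all normalizers had one value $\lambda$, the
successive roots would be $\lambda^{1-\rho}z_0,\lambda^{1-\rho}z_1,\dots$. So
Lemma~\ref{lem:mono} and induction down the column give
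\[
  \lambda_t^{1-\rho}z_d\le M_{t,t-d}\le\lambda_{t-d}^{1-\rho}z_d .
\]
For $d=o(t)$, Theorem~\ref{thm:main} gives $\lambda_{t-d}\sim\lambda_t\sim\astar/t$. Hence
$P_{t,t-d}=\lambda_tM_{t,t-d}^{-\gamma}\sim(\astar/t)^{1-\rho}z_d^{-\gamma}$, the first claim.

Next, $z_d\to\infty$, since otherwise its increments $z_d^{-\gamma}$ would stay away from zero.
Thus $z_{d-1}/z_d=1-z_d^{-1-\gamma}\to1$, and the mean value theorem gives
$z_d^{1+\gamma}-z_{d-1}^{1+\gamma}\to1+\gamma$. So $z_d^{-\gamma}\sim((1+\gamma)d)^{-\rho}$.
The second claim follows from $\astar^{\,1-\rho}(1+\gamma)^{-\rho}=1/\Gamma(1-\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iters} (finite iterations)}
\label{app:iters}

From here on, a limit \emph{in the bulk} is one that holds along every sequence of pairs $(t,j)$
with $t\to\infty$ and $j/t\to s\in(0,1)$. By compactness, convergence in the bulk to a continuous
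function of $s$ is locally uniform. We write $\asymp$ for equality up to positive factors bounded
above and below independently of $t$ and $j$.

\finiteiterations*
\begin{proof}
Say that an array $Q$ has \emph{type} $\theta\in[0,1)$ if $q_{tj}=tQ_{tj}h_{tj}^{\theta}$
satisfies $q_{tj}\asymp1$ and tends to $1/\Gamma(1-\theta)$ in the bulk. The array
$P^{(1)}_{tj}=1/t$ has type $0$, and type $\rho$ implies the stated limit. It suffices to show
that if $P^{(k)}$ has some type $\theta$, then $P^{(k+1)}$ has type $\rho$.

Put $h_{j-1,j}=0$, and let $\phi_j$ equal $q_{ij}h_{ij}^{-\theta}$ on the interval
$(h_{i-1,j},h_{ij}]$, which has length $1/i$. Then
\[
  M^{(k)}_{tj}=\int_0^{h_{tj}}\phi_j(x)\,dx,\qquad
  c\,h_{tj}^{-\theta}\le\phi_j(x)\le Cx^{-\theta}\quad(0<x\le h_{tj}),
\]
with constants $c,C>0$. Hence $M^{(k)}_{tj}\asymp h_{tj}^{1-\theta}$. For fixed $x>0$ and
$j\to\infty$, the index $i$ whose interval contains $x$ satisfies $h_{ij}\to x$, so
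$j/i\to e^{-x}$ by (H). Thus $\phi_j(x)\to x^{-\theta}/\Gamma(1-\theta)$. By dominated convergence,
$M^{(k)}_{tj}\to(\log1/s)^{1-\theta}/\Gamma(2-\theta)$ in the bulk.

Factors that depend only on the row cancel in~\eqref{eq:iteration}, so $P^{(k+1)}=\rownorm(u)$
with $u_{tj}=(tP^{(k)}_{tj}/M^{(k)}_{tj})^{\rho}$. By the previous paragraph,
$u_{tj}h_{tj}^{\rho}\asymp1$, and this product tends to $(1-\theta)^{\rho}$ in the bulk.
By (H), $u_{t,\lceil st\rceil}$ is at most a constant times $(1-s)^{-\rho}$. Dominated convergence
shows that the row means $\overline u_t=\int u_{t,\lceil st\rceil}\,ds$ tend to
$(1-\theta)^{\rho}\,\Gamma(1-\rho)$. Since $tP^{(k+1)}_{tj}=u_{tj}/\overline u_t$, the array
$P^{(k+1)}$ has type $\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:content} (averaged content)}
\label{app:content}

\averagedcontent*
\begin{proof}
\emph{Independent scores.}
Hoeffding's inequality~\citep{hoeffding} states that a sum of at most $t$ independent centered
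variables, each confined to an interval of length $c$, exceeds $\nu t$ in absolute value with
probability at most $2e^{-2\nu^2t/c^2}$. Apply it with $c=e^B$ to the $2t$ sums
in~\eqref{eq:average}. A union bound and the Borel--Cantelli lemma, for each rational $\nu>0$,
give~\eqref{eq:average} almost surely. The rest of the proof is deterministic.

\emph{Averaging.}
Replacing $(K,\lambda)$ by $(K/\kappa,\kappa\lambda)$ and enlarging $B$, we may take $\kappa=1$.
Write $w_t(s)=K_{t,\lceil st\rceil}$. Then
\begin{equation}
  \int w_t\psi_t\to\int\psi\quad\text{whenever }\psi_t\to\psi\text{ in }L^1,\qquad
  \sum_{i=j}^t\frac{K_{ij}}i\to\log\frac1s\quad\text{in the bulk}.
  \label{eq:weak}
\end{equation}
The row part of~\eqref{eq:average} gives the first limit for a fixed step function. The general
case follows because step functions are dense in $L^1$ and $w_t\le e^B$. For the second limit,
summation by parts and the column part of~\eqref{eq:average} give
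\[
  \Bigl|\sum_{i=j}^t\frac{K_{ij}-1}i\Bigr|
  \le\frac1j\max_{j\le n\le t}\Bigl|\sum_{i=j}^n(K_{ij}-1)\Bigr|=\frac{o(t)}j .
\]

\emph{The masses.}
Let $\abar=\limsup t\lambda_t\le e^B$. By Lemma~\ref{lem:upper} and~\eqref{eq:weak}, both bounds
in~\eqref{eq:envelope} still hold, the second with an extra constant factor. If $\abar>0$, then
$\psi_t=\min(m_t^{-\gamma},G_{\abar}^{-\gamma})$ tends to $G_{\abar}^{-\gamma}$ in $L^1$ by
dominated convergence. So $1/(t\lambda_t)\ge\int w_t\psi_t\to C_\rho\abar^{\,-\rho}$.
As before, $\abar\le\astar$, and~\eqref{eq:scheffe} gives $m_t\to G$ in $L^1$.

\emph{The normalizers.}
The sum in~\eqref{eq:riemann} is at most $M_{tj}^{1+\gamma}$. If $i\lambda_i\ge b>0$ for all
$i\le t$, it follows that $M_{tj}^{1+\gamma}\ge e^{-B}b\,h_{tj}$, and so by (H)
\begin{equation}
  m_t(s)^{-\gamma}\le\bigl(e^{-B}b\,(1-s)\bigr)^{-\rho}.
  \label{eq:dominate}
\end{equation}
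Whenever $t\lambda_t=\min_{i\le t}i\lambda_i$, we may take $b=t\lambda_t$. Then
\eqref{eq:identities} and~\eqref{eq:dominate} give $b^{1-\rho}\ge(1-\rho)e^{-(1+\rho)B}$.
Hence $\inf_tt\lambda_t>0$, and~\eqref{eq:dominate} holds for all $t$ with a single $b$.
Since $m_t\to G$ in measure, dominated convergence gives $m_t^{-\gamma}\to G^{-\gamma}$ in $L^1$.
By~\eqref{eq:identities} and~\eqref{eq:weak}, $1/(t\lambda_t)\to\int G^{-\gamma}=1/\astar$.

\emph{The shape.}
By~\eqref{eq:weak}, we now have $W_{tj}\to\astar\log(1/s)$ in the bulk. By Lemma~\ref{lem:upper},
the Riemann sum~\eqref{eq:riemann} has mesh at most $\eta=(e^{2B}/j)^{1-\rho}\to0$. Therefore
$W_{tj}\le\int_0^{M_{tj}}(x+\eta)^{\gamma}\,dx$, and
\[
  M_{tj}\le\bigl((1+\gamma)W_{tj}\bigr)^{1-\rho}\le M_{tj}+\eta .
\]
So $M_{tj}\to G(s)$ and $tP_{tj}/K_{tj}=t\lambda_tM_{tj}^{-\gamma}\to f(s)$ in the bulk.
Multiplying by the bounded factor $K_{tj}$ finishes the proof.
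\end{proof}

\end{document}
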